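# Trees of fixed-charge nodes with set-up variables: a sharp capacity factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract** We link single node fixed-charge sets with node set-up variables along a rooted tree, with all flow directed to the root, and ask how much of the strength of the single node inequalities survives. Capacities are assumed, without loss of generality, not to decrease towards the root. We take the linear relaxation that bounds each flow by its capacity times each set-up variable on its way to the root. For every tree, this relaxation lies in the convex hull of the same mixed integer set with doubled capacities. Over all trees the factor 2 is best possible, even if, for any fixed $s$, the convex hulls of all subtrees of depth $s$ are added. In particular, imposing all set-up flow cover inequalities at every node does not lower it. If the hulls of all single node relaxations that aggregate inflows over several levels are added instead, the worst-case factor lies between $3/2$ and $2$.

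**Keywords** Mixed integer sets · Set-up variables · Strength of relaxations · Fixed-charge flows on trees

## 1 Introduction

The sets studied in this paper have the form

$$X(d)=\Big\{(x,y)\in\mathbb R_+^V\times\{0,1\}^V \;\Big|\; x_v=\sum_{u\in N(v)}x_u,\ v\in V\setminus L,\quad x_v\le d_vy_v,\ v\in V\Big\},$$

where $V$ is the node set of a tree $T$ with root $r$, $L$ is the set of leaves, $N(v)$ is the set of children of $v$, and $d_v>0$. Flow enters at the leaves and travels to the root. Node $v$ carries at most $d_v$ units, and only if it is set up. Such sets model, for instance, suppliers that feed consolidation points, which feed depots, which feed a plant. We write $P(d)$ for the convex hull of $X(d)$.

Let $u\preceq v$ mean that $v$ lies on the path from $u$ to $r$, ends included. Replacing each $d_u$ by $\min\{d_v: u\preceq v\}$ does not change $X(d)$. We therefore assume throughout that $d_u\le d_v$ whenever $u\preceq v$.

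When $T$ is a star centred at $r$, $X(d)$ is the single node fixed-charge network set with a node set-up variable, introduced by Agra and Doostmohammadi [1]. They extended the flow cover inequalities of Padberg et al. [7] as follows.

**Proposition 1 ([1])** *Let $v\in V\setminus L$ and $S\subseteq N(v)$ satisfy $\lambda=\sum_{u\in S}d_u-d_v>0$, and let $\emptyset\ne S'\subseteq\{u\in S: d_u>\lambda\}$. Then $X(d)$ satisfies the set-up flow cover inequality*

$$\sum_{u\in S}x_u-\sum_{u\in S'}(d_u-\lambda)y_u\le\Big(d_v-\sum_{u\in S'}(d_u-\lambda)\Big)y_v. \tag{1}$$

They also lifted these inequalities and described $P(d)$ for stars with equal leaf capacities. A simpler family of theirs extends at once to trees:

$$x_u\le d_uy_v,\qquad u\preceq v. \tag{2}$$

The node set-up variable gives the output of a node the same form as each of its inputs: a flow, a capacity and a binary variable. The sets of [1] can therefore be composed, and $X(d)$ is their composition. Our question is whether the error of the single node inequalities accumulates from level to level, and how large it can become.

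Let $R(d)$ be the polytope defined by the flow equations, $x\ge0$, $0\le y\le 1$ and (2). Let $T_v^s$ be the subtree formed by $v$ and its descendants at distance at most $s$. For $s\ge1$, let $Q_s(d)$ consist of the points of $R(d)$ whose restriction to each $T_v^s$ lies in the convex hull of the mixed integer set of that subtree. Thus $Q_1(d)$ satisfies, at every node, all valid inequalities for the set of [1], including (1) and all its liftings.

We measure a relaxation by the least $\gamma$ such that it is contained in $P(\gamma d)$. This is the factor by which it can violate a valid inequality (see Corollary 1), in the spirit of Goemans [5]. It is not a ratio of net profits.

Angulo and Van Vyve [2] gave an exact pseudo-polynomial extended formulation for fixed-charge transportation on trees. They noted that, in the original variables, the single node hulls do not give the hull of the tree. For one node, the factor of $R(d)$ is $4/3$, the constant known from budgeted allocation [3, 9]. Kell and Panigrahi [6] obtained the competitive ratio $e/(e-1)$ for online allocation with nested budgets, under a small bids assumption and without set-ups. We know of no earlier bound that is independent of the depth when both capacities and set-ups are nested.

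We prove that for every tree

$$P(d)\subseteq Q_s(d)\subseteq R(d)\subseteq P(2d),$$

and that, for every fixed $s$, no constant below 2 works for all trees, even for $Q_s(d)$. So the error accumulates, but only up to 2, and the hulls of subtrees of bounded depth do not reduce this limit.

Section 2 collects basic facts and treats one node. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 deals with relaxations that aggregate several levels into one node, and Section 6 lists open questions.

## 2 Properties of $P(d)$

Call a point *monotone* if $y_u\le y_v$ whenever $u\preceq v$.

**Proposition 2** *Let $\gamma>0$.*

*(i) $(x,y)\in P(\gamma d)$ if and only if $(x/\gamma,y)\in P(d)$.*

*(ii) If $(x,y)\in P(d)$ and $y\le y'\le\mathbf 1$, then $(x,y')\in P(d)$.*

*(iii) If all monotone points of $R(d)$ lie in $P(\gamma d)$, then $R(d)\subseteq P(\gamma d)$.*

*Proof* (i) Dividing $x$ by $\gamma$ maps $X(\gamma d)$ onto $X(d)$.

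(ii) Setting one coordinate of $y$ to 1 is an affine map of $X(d)$ into itself, hence of $P(d)$ into itself. Apply convexity one coordinate at a time.

(iii) For $(x,y)\in R(d)$ put $\bar y_u=\min\{y_v:u\preceq v\}$. By (2), $(x,\bar y)$ is a monotone point of $R(d)$. Now apply (ii) to $P(\gamma d)$. ∎

A *random feasible point* is a random vector $(F,Y)$ with values in $X(d)$. Since $X(d)$ is compact, its mean lies in $P(d)$. Conversely, every point of $P(d)$ is the mean of a random feasible point with finitely many values.

No constant bound is possible if (2) is imposed only between adjacent nodes.

*Example 1* Let $T$ be the path $j,v,r$, with $d_j=1$ and $d_v=d_r=M\geq 1$. Take all flows equal to 1, $y_j=y_v=1$ and $y_r=1/M$. This point is feasible for the single node set at $v$. It lies in the hull of the single node set at $r$, because

$$(x_v,y_v,y_r)=\tfrac1M(M,1,1)+\big(1-\tfrac1M\big)(0,1,0).$$

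But $P(\gamma d)$ satisfies $x_j\le\gamma y_r$, so it contains the point only if $\gamma\ge M$.

The next result is needed in Section 5. Its constant and its main estimate are those of budgeted allocation [3, 9], and we include a proof for completeness.

**Proposition 3** *If $T$ is a star centred at $r$, then $R(d)\subseteq P(\frac43d)$. No smaller constant works for all stars.*

*Proof* Let $L=\{1,\dots,n\}$, scale so that $d_r=1$, and let $(x^*,y^*)\in R(d)$ be monotone. If $y_r^*=0$, the point is the origin. Otherwise we may divide it by $y^*_r$, since the origin is feasible, and so assume $y^*_r=1$.

The leaf flow vectors of the points $(x,y^*)\in P(d)$ form a nonempty polytope $K$ that is down-closed in $\mathbb R^n_+$. It therefore suffices to show that $\max_{x\in K}\sum_j p_jx_j\ge\frac34\sum_jp_jx^*_j$ for every $p\geq 0$. Number the leaves so that $p_1\ge\dots\ge p_n$, and put $p_{n+1}=0$.

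Let $a_j=x_j^*/y_j^*\le d_j\le 1$, with $a_j=0$ if $y_j^*=0$. On the probability space $[0,1)$ define step functions $G_0=0$ and $G_j=G_{j-1}+a_jY_j$. Here $Y_j$ is the indicator of a set of measure $y_j^*$ on which $G_{j-1}$ takes its smallest values. By induction, $\max G_j-\min G_j\le1$.

Fix $j$, and put $\mu=\mathbb EG_j=\sum_{i\le j}x^*_i\le1$ and $\ell=\min G_j\in[0,\mu]$. Convexity on $[\ell,\ell+1]$ gives $(G_j-1)^+\le\ell(G_j-\ell)$. Hence

$$\mathbb E\min\{G_j,1\}\ge\mu-\ell(\mu-\ell)\ge\mu-\mu^2/4\ge\tfrac34\mu .$$

The flows $F_j=\min\{G_j,1\}-\min\{G_{j-1},1\}$, with set-ups $Y_j$ and $Y_r=1$, define a random feasible point with $\mathbb EY=y^*$. It satisfies

$$\mathbb E\sum_jp_jF_j=\sum_j(p_j-p_{j+1})\,\mathbb E\min\{G_j,1\}\ge\tfrac34\sum_jp_jx_j^*.$$

For tightness take $d_r=d_1=2$, $d_2=1$, $x^*_1=x^*_2=1$, $y_1^*=\frac12$ and $y^*_2=y^*_r=1$. This point of $R(d)$ violates $x_1+x_2\le y_1+y_r$, an inequality of type (1), by the factor $4/3$. ∎

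## 3 Doubling the capacities

We build a random feasible point in which a child $u$ of an open node $v$ is open with probability $y^*_u/y^*_v$, as in the rounding of Garg et al. [4]. The children are not treated independently, however. We couple them so that the flow through each node has a nonincreasing density, apart from an atom at zero. This costs a factor 2 at the leaves and nothing afterwards.

For $a\ge0$ let $U_a$ be the uniform law on $[0,a]$, where $U_0$ is the point mass at 0. Let $\mathcal D(c)$ be the set of finite mixtures of laws $U_a$ with $0\le a\le c$.

The next two propositions give the coupling. When the means add up to exactly $c/2$, they are essentially cases of the joint mixability theorem of Wang and Wang [10] for monotone densities. Pebody [8] proved a discrete version, and the reduction to extreme mixtures below also appears in his proof. We give a direct argument, which allows slack in the means and atoms at zero.

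**Proposition 4** *Let $a,b,b'\in[0,1]$ satisfy $a+b'<1<a+b$, and define $\theta$ by $a+\theta b'+(1-\theta)b=1$. There are random variables $F_1$ and $F_2$, with laws $U_a$ and $\theta U_{b'}+(1-\theta)U_b$, whose sum has law $U_1$.*

*Proof* Put $\sigma=a+b'<1$ and $\varepsilon=a+b-1>0$. Consider the points $O=(0,0)$, $B=(a,b')$ and $C=(1-b,b)$. Choose one of the segments $OC$, $BC$, $OB$ with probabilities proportional to

$$(1-b)(1-\sigma),\qquad \varepsilon(1-\sigma),\qquad \varepsilon\sigma,$$

respectively. Let $(F_1,F_2)$ be uniform on the chosen segment.

On $OB$, the variable $F_1$ has law $U_a$. On $OC$ and $BC$ it is uniform on $[0,1-b]$ and $[1-b,a]$, and the probabilities of these two segments are proportional to the lengths $1-b$ and $\varepsilon$. So $F_1$ has law $U_a$.

On $OC$, the sum has law $U_1$. On $OB$ and $BC$ it is uniform on $[0,\sigma]$ and $[\sigma,1]$, again with probabilities proportional to the lengths. So $F_1+F_2$ has law $U_1$.

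Finally, the laws of $F_2$ on $OC$, $OB$ and $BC$ are $U_b$, $U_{b'}$ and $(bU_b-b'U_{b'})/(b-b')$. Its law is thus $\theta'U_{b'}+(1-\theta')U_b$ for some real $\theta'$. The previous two paragraphs give $\mathbb EF_2=(1-a)/2$, which forces $\theta'=\theta$. ∎

**Proposition 5** *Let $\mu_1,\dots,\mu_n\in\mathcal D(c)$ have means that add up to at most $c/2$. There are random variables with these laws whose sum has a law in $\mathcal D(c)$.*

*Proof* Scale so that $c=1$. The case $n=1$ is trivial. For $n=2$, write $\mu_1=\sum_i\alpha_iU_{a_i}$ and $\mu_2=\sum_j\beta_jU_{b_j}$. The weight vector $(\alpha,\beta)$ lies in the polytope obtained by cutting a product of two simplices with

$$\sum_i\alpha_ia_i+\sum_j\beta_jb_j\le1. \tag{3}$$

Couplings can be mixed and $\mathcal D(1)$ is convex, so it suffices to treat the vertices of this polytope. They are of two kinds.

Case 1. The vertex is a vertex of the product. Then $\mu_1=U_a$ and $\mu_2=U_b$ with $a+b\le1$. Take $a\xi$ and $b\xi$, where $\xi$ has law $U_1$. Their sum has law $U_{a+b}$.

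Case 2. The vertex satisfies (3) with equality and lies inside an edge of the product whose ends are strictly on opposite sides of that hyperplane. Up to exchanging the two laws, this is the situation of Proposition 4.

For $n>2$, couple the first $n-1$ laws by induction. Apply the case $n=2$ to the law of their sum and $\mu_n$. Then draw the first $n-1$ variables from their conditional law given the sum. ∎

**Theorem 1** *For every rooted tree and all capacities that do not decrease towards the root, $R(d)\subseteq P(2d)$.*

*Proof* By Proposition 2, it suffices to show that $(x^*/2,y^*)\in P(d)$ for each monotone $(x^*,y^*)\in R(d)$. Note that if $y_v^*=0$, then $x^*$ and $y^*$ vanish on the whole subtree of $v$.

We prove the following claim from the leaves up. For each $v$ with $y^*_v>0$, the subtree rooted at $v$ has a random feasible point such that the law of $F_v$ lies in $\mathcal D(d_v)$ and

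$$\mathbb EF_u=\frac{x^*_u}{2y^*_v},\qquad \mathbb EY_u=\frac{y^*_u}{y^*_v},\qquad u\preceq v. \tag{4}$$

If $v$ is a leaf, put $Y_v=1$ and give $F_v$ the law $U_a$ with $a=x_v^*/y_v^*\le d_v$.

Suppose $v$ is not a leaf. For each child $u$, use the random point already built for $u$ with probability $y^*_u/y^*_v$, and the zero vector otherwise. These random points satisfy (4) at all proper descendants of $v$. The resulting laws $\mu_u$ of the flows $F_u$, $u\in N(v)$, lie in $\mathcal D(d_u)\subseteq\mathcal D(d_v)$. Their means add up to

$$\sum_{u\in N(v)}\frac{x^*_u}{2y^*_v}=\frac{x^*_v}{2y^*_v}\le\frac{d_v}2 .$$

Draw $(F_u)_{u\in N(v)}$ from the coupling of Proposition 5. For each child $u$, draw the remaining variables of its subtree from their conditional law given $F_u$. This preserves the law on each child's subtree.

Put $Y_v=1$ and $F_v=\sum_{u\in N(v)}F_u$. The law of $F_v$ lies in $\mathcal D(d_v)$, so $F_v\le d_v$ almost surely. Equations (4) hold at $v$ as well, which proves the claim.

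Finally, use the random point of $r$ with probability $y_r^*$, and the zero vector otherwise. The mean is $(x^*/2,y^*)$. ∎

Theorem 1 and Proposition 2(i) give the following bounds.

**Corollary 1** *If $\alpha^{\mathsf T}x\le\beta^{\mathsf T}y+\beta_0$ is valid for $X(d)$, then $\alpha^{\mathsf T}x\le2(\beta^{\mathsf T}y+\beta_0)$ is valid for $R(d)$. Moreover, for all $p,f\in\mathbb R^V$,*

$$\max_{X(d)}\,(p^{\mathsf T}x-f^{\mathsf T}y)\;\le\;\max_{R(d)}\,(p^{\mathsf T}x-f^{\mathsf T}y)\;\le\;\max_{X(d)}\,(2p^{\mathsf T}x-f^{\mathsf T}y).$$

*Example 2* Take the fractional point at the end of the proof of Proposition 3, and draw $F_r$ uniformly from $[0,2]$. If $F_r\le1$, open the root and leaf 2, with $F_2=F_r$. Otherwise open all nodes, with $F_1=2F_r-2$ and $F_2=2-F_r$. Leaf 1 is open with probability $1/2$, and both leaf flows have mean $1/2$. For this star, Proposition 3 retains more flow. The advantage here is that $F_r$ is uniform, so it can enter a further node without any new loss.

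## 4 Tightness of the factor two

We construct trees that alternate two kinds of paths. Along one kind the capacity grows slowly, and along the other the fractional set-up value does.

Fix a rational $q\in(0,1)$ and integers $m\ge2$ and $k\ge1$. Put $t_0=0$, and for $i=1,\dots,m$ put $t_i=q^{m-i}$ and $\delta_i=t_i-t_{i-1}$. Then $\sum_i\delta_i=1$, and summation by parts gives

$$\kappa:=-\sum_{i=1}^m\delta_i\ln t_i=\frac{q-q^m}{1-q}\,\ln\frac1q . \tag{5}$$

Every node $v$ receives a label $(d_v,y_v^*)$, and we set $x_v^*=d_vy_v^*$. To *expand* a leaf $v$, put $v_m=v$ and, for $i=m,\dots,2$, give $v_i$ two new children $v_{i-1}$ and $u_i$. Write $u_1=v_1$, so that the new leaves are $u_1,\dots,u_m$. There are two types of expansion, with the following labels.

| Type | Label of $v_i$ | Label of $u_i$ |
|---|---|---|
| A | $(t_id_v,\ y^*_v)$ | $(t_id_v,\ \delta_iy^*_v/t_i)$ |
| B | $(d_v,\ t_iy^*_v)$ | $(\delta_id_v/t_i,\ t_iy^*_v)$ |

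The two columns agree for $i=1$. In both types, $x^*_{v_i}=t_ix^*_v$ and $x^*_{u_i}=\delta_ix^*_v$, so the flow equations hold. Neither coordinate of the label decreases towards the root.

Start from a single node with label $(1,1)$ and perform $k$ rounds. In each round expand all current leaves, using type A in odd rounds and type B in even rounds. The result is a binary tree with a monotone point $(x^*,y^*)\in R(d)$. Let $V_\ell$ be the set of leaves after $\ell$ rounds, so that $V_0=\{r\}$ and $\sum_{v\in V_\ell}x^*_v=1$.

We first show that subtrees of bounded depth barely cut off this point when $q$ is close to 1.

**Proposition 6** *For every $s\ge1$, $(q^sx^*,y^*)\in Q_s(d)$.*

*Proof* The point lies in $R(d)$. We show by induction on $s\ge0$ that each $T_v^s$ has a random feasible point whose mean is the restriction of $(q^sx^*,y^*)/y^*_v$. Mixing it with the zero vector then gives the result.

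If $s=0$ or $v$ is a leaf, take $(F_v,Y_v)=(q^sd_v,1)$. Otherwise $v$ has two children $v'$ and $v''$, with labels $(\alpha d_v,y_v^*)$ and $(d_v,(1-\alpha)y_v^*)$. Here $\alpha=q$ if they were created by an expansion of type A, and $\alpha=1-q$ for type B.

Draw the random points of $T^{s-1}_{v'}$ and $T^{s-1}_{v''}$. Toss an independent coin that shows heads with probability $1-\alpha$, and on tails replace the second point by zero.

Case A. Multiply the flows of the second point by $q$. On heads, set the flows of the first point to zero and keep its set-ups. At most one child carries flow, so the total is at most $d_v$.

Case B. Multiply the flows of both points by $q$. The total is at most $q(1-q)d_v+qd_v\le d_v$.

In either case this last step multiplies all mean flows by $q$ and leaves the set-ups unchanged. Putting $Y_v=1$ and $F_v=F_{v'}+F_{v''}$ gives the required random point. ∎

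Now suppose that $(\rho x^*,y^*)\in P(d)$ for some $\rho>0$. Let $(F,Y)$ be a random feasible point with this mean and finitely many values. For each node $v$ define

$$W_v(h)=\frac{\Pr(F_v>hd_v)}{y^*_v},\qquad \Lambda_v=\{(w,h)\in(0,1)^2: w<W_v(h)\}.$$

Since $F_v>0$ implies $Y_v=1$, we have $W_v\le1$ on $(0,1)$. Hence every $\Lambda_v$ has area $\mathbb EF_v/(d_vy^*_v)=\rho$. All double integrals below are with respect to $dw\,dh$.

**Proposition 7** *If $v$ was expanded with type A, then*

$$\iint_{\Lambda_v}\ln h\;\le\;-\rho\kappa+\sum_{i=1}^m\delta_i\iint_{\Lambda_{u_i}}\ln(1-h). \tag{6}$$

*If $v$ was expanded with type B, then*

$$\iint_{\Lambda_v}\ln w\;\le\;-\rho\kappa+\sum_{i=1}^m\delta_i\iint_{\Lambda_{u_i}}\ln(1-w). \tag{7}$$

*Proof* Proof of (6). For every node $u$ and every integrable function $\varphi$ on $(0,1)$, Fubini's theorem gives

$$\iint_{\Lambda_u}\varphi(h)=\frac1{y^*_u}\,\mathbb E\int_0^{F_u/d_u}\varphi(h)\,dh. \tag{8}$$

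Put $S_0=0$, $S_i=F_{v_i}/d_v$ and $Z_i=F_{u_i}/d_{u_i}$. Feasibility gives $S_i\le t_i$ and $S_i-S_{i-1}=t_iZ_i$. As the logarithm is increasing, we may slide the interval $[S_{i-1},S_i]$ to the right until it ends at $t_i$:

$$\int_{S_{i-1}}^{S_i}\ln\tau\,d\tau\le\int_{t_i(1-Z_i)}^{t_i}\ln\tau\,d\tau=t_i\int_0^{Z_i}\big(\ln t_i+\ln(1-h)\big)\,dh .$$

Add over $i$, take expectations and divide by $y_v^*$. Since $t_i/y^*_v=\delta_i/y^*_{u_i}$, equation (8) yields

$$\iint_{\Lambda_v}\ln h\le\sum_i\delta_i\iint_{\Lambda_{u_i}}\big(\ln t_i+\ln(1-h)\big).$$

This is (6), because each $\Lambda_{u_i}$ has area $\rho$.

Proof of (7). The events $E_i=\{F_{v_i}>0\}$ satisfy $E_1\subseteq\dots\subseteq E_m$ and $\Pr(E_i)\le t_iy^*_v$. Represent the outcomes by consecutive intervals that partition $(0,1/y^*_v]$, each of length equal to its probability divided by $y_v^*$. Place the outcomes in $E_1$ first, then those in $E_2\setminus E_1$, and so on. The flows become step functions of $\omega\in(0,1/y^*_v]$, and $F_{u_i}$ vanishes outside $(0,t_i]$.

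For $0<h<1$, the set $\{F_v>hd_v\}$ has length $W_v(h)$. The integral of $\ln\omega$ over it is therefore at least $\int_0^{W_v(h)}\ln w\,dw$. Integrating over $h$ gives

$$\iint_{\Lambda_v}\ln w\le\int\frac{F_v}{d_v}\ln\omega\,d\omega=\sum_i\frac{\delta_i}{t_i}\int\frac{F_{u_i}}{d_{u_i}}\ln\omega\,d\omega. \tag{9}$$

The set $\{F_{u_i}>hd_{u_i}\}$ lies in $(0,t_i]$ and has length $t_iW_{u_i}(h)$. The integral of $\ln\omega$ over it is at most the integral over the interval of that length ending at $t_i$, which equals

$$t_i\int_0^{W_{u_i}(h)}\big(\ln t_i+\ln(1-w)\big)\,dw.$$

Integrating over $h$ gives

$$\int\frac{F_{u_i}}{d_{u_i}}\ln\omega\,d\omega\le t_i\Big(\rho\ln t_i+\iint_{\Lambda_{u_i}}\ln(1-w)\Big).$$

Substituting in (9) proves (7). ∎

**Theorem 2** *For every $s\ge1$ and $0<\gamma<2$ there is a binary tree, with integer capacities that do not decrease towards the root, such that $Q_s(d)\not\subseteq P(\gamma d)$. In particular, $R(d)\not\subseteq P(\gamma d)$.*

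*Proof* We first bound $\rho$. The function $\ln(1-h)-\ln w$ is positive exactly where $w+h<1$. So every measurable $\Lambda\subseteq(0,1)^2$ satisfies

$$\iint_\Lambda\big(\ln(1-h)-\ln w\big)\le\int_0^1\!\!\int_0^{1-h}\ln\frac{1-h}w\,dw\,dh=\int_0^1(1-h)\,dh=\frac12 . \tag{10}$$

The same holds with $w$ and $h$ exchanged.

For $v\in V_\ell$, let $\Phi_v=\iint_{\Lambda_v}\ln h$ if $\ell$ is even, and $\Phi_v=\iint_{\Lambda_v}\ln w$ if $\ell$ is odd. If $\ell<k$, node $v$ is expanded with type A when $\ell$ is even and with type B when $\ell$ is odd. Its new leaves $u_i$ belong to $V_{\ell+1}$. In both cases, Proposition 7 and (10) give

$$\Phi_v\le\frac12-\rho\kappa+\sum_i\delta_i\Phi_{u_i}.$$

Multiply by $x_v^*$ and add over $v\in V_\ell$. With $\phi_\ell=\sum_{v\in V_\ell}x^*_v\Phi_v$, we obtain

$$\phi_\ell\le\tfrac12-\rho\kappa+\phi_{\ell+1},\qquad \ell=0,\dots,k-1.$$

Now $\phi_0\ge\int_0^1\ln h\,dh=-1$ and $\phi_k\le0$. Adding the $k$ inequalities therefore gives

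$$\rho\kappa\le\frac12+\frac1k. \tag{11}$$

Suppose that $Q_s(d)\subseteq P(\gamma d)$. By Propositions 6 and 2(i) we may take $\rho=q^s/\gamma$, and (11) becomes

$$\gamma\ge2q^s\kappa\,\frac k{k+2}.$$

By (5), the right-hand side can be made arbitrarily close to 2 by choosing first $q$ close to 1, and then $m$ and $k$ large. For such a choice the inclusion fails. The capacities are rational, and multiplying $d$ and $x^*$ by a common denominator makes them integer. ∎

In [1] the capacity of a node strictly exceeds those of its inputs. Theorem 2 also holds under this requirement. Take the instance for some $\gamma'\in(\gamma,2)$, let $H$ be its depth, and choose a rational $\eta\in(0,1)$ with $\gamma\eta^{-H}\le\gamma'$. Put $d'_v=\eta^{\operatorname{depth}(v)}d_v$. Since $\eta^Hd\le d'\le d$, the inclusion $Q_s(d')\subseteq P(\gamma d')$ would imply $Q_s(d)\subseteq P(\gamma'd)$, which is false.

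## 5 Aggregated single node relaxations

Single node inequalities can also be applied across many levels at once. Let $A$ be a nonempty set of proper descendants of $v$, none of which is a descendant of another. Every point of $X(d)$ satisfies

$$\sum_{u\in A}x_u\le d_vy_v,\qquad 0\le x_u\le d_uy_u,\quad u\in A. \tag{12}$$

With binary set-ups, (12) is again a set of the type studied in [1]. Let $\widehat Q(d)$ consist of the points of $R(d)$ that satisfy all valid inequalities for all these sets.

**Corollary 2** *For every tree, $\widehat Q(d)\subseteq P(2d)$. For every $0<\gamma<3/2$ there is a binary tree with integer capacities such that $\widehat Q(d)\not\subseteq P(\gamma d)$.*

*Proof* The first statement follows from Theorem 1. For the second, let $(x,y)\in R(d)$. For each $v$ and $A$, consider the star with root $v$ and leaves $A$, and give its root the flow $\sum_{u\in A}x_u\le x_v$. The resulting point satisfies (2) for this star. By Proposition 3, $(\frac34x,y)\in\widehat Q(d)$.

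Thus $\widehat Q(d)\subseteq P(\gamma d)$ implies $R(d)\subseteq P(\frac43\gamma d)$. As $\frac43\gamma<2$, Theorem 2 provides a tree for which this is false. ∎

## 6 Conclusions and future research

When single node sets with node set-up variables are composed along a tree, the elementary inequalities (2) approximate the convex hull within a factor 2 in the capacities, at any depth. Their validity along whole paths is essential, as Example 1 shows. Flow cover inequalities at the nodes, and even the hulls of all subtrees of a fixed depth, may help on particular instances but leave the worst case at 2.

Three sharp constants remain undetermined. The first is the worst-case factor of $\widehat Q(d)$, which lies in $[3/2,2]$. The second is the factor of $R(d)$ on trees of a given depth, which starts at $4/3$ and tends to 2. The third is the factor of $R(d)$ when all nodes other than the leaves are permanently open, so that expansions of type B are not available.
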